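# The Price of Fading Memory in the Multiarmed Bandit Problem with Markovian Rewards: A Threshold at $k^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—At each stage $m$ out of $N$ rested arms are played. The rewards of each arm form a Markov chain of unknown finite order on a finite set, with transition probabilities at least $\delta>0$. No bound on the order is given, but rewards more than $k$ plays old are known to move the law of the next reward by at most $v_k$ in Hellinger distance, where $v_k\downarrow0$. Logarithmic regret is then always achievable, and we ask how its optimal coefficient depends on $v$. We answer this as $\Delta\to0$ for a first order arm, with transition probabilities above $\delta$, whose mean is $\Delta$ below the $m$th best. Its contribution to the coefficient is asymptotic to that for known first order arms if and only if $v_k=o(k^{-1/2})$. It is within a constant factor of that value if and only if $v_k=O(k^{-1/2})$. If $v_k\sim ck^{-\alpha}$ with $0<\alpha<1/2$, it is exponential in $\Delta^{2-1/\alpha}$, and we find the constant in the exponent.

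## I. INTRODUCTION

Anantharam, Varaiya, and Walrand extended the theory of Lai and Robbins [3] to multiple plays, first for independent rewards [1] and then for first order Markov chains [2]. In both models the player knows that older rewards have no influence at all. Suppose the player knows only that their influence fades. How fast must it fade for this weaker knowledge to be as good?

Let $X\subset\mathbb R$ be a finite set of at least two rewards. A *past* $\omega$ is a left-infinite sequence of letters from $X$. A *chain* $Q$ assigns to each past a distribution $Q(\cdot|\omega)$ for the next reward. It has order $r$ if this depends only on the last $r$ letters. For distributions on $X$ put $d(p,q)=2\|\sqrt p-\sqrt q\|_2$.

Fix $0<\delta<1/|X|$ and a nonincreasing sequence $v_k\to0$. Let $\mathcal C$ be the class of all chains of finite order such that $Q(y|\omega)\ge\delta$ and, for every $k\ge1$,

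$$d\big(Q(\cdot|\omega),Q(\cdot|\omega')\big)\le v_k\quad\text{if $\omega,\omega'$ share their last $k$ letters.}\tag{1.1}$$

The choice $v\equiv0$ gives the first order chains.

We also write $Q$ for the stationary law of the chain, and $\mu(Q)$ for its mean reward. Set

$$I(Q,Q')=E_Q\sum_yQ(y|\omega)\log\frac{Q(y|\omega)}{Q'(y|\omega)},$$

$$K(Q,\nu)=\inf\{I(Q,Q'):Q'\in\mathcal C,\ \mu(Q')>\nu\},\tag{1.2}$$

and let $K^-(Q,\nu)$ be the left limit in $\nu$. For each $Q$, monotonicity gives $K^-=K$ at all but countably many $\nu$.

Let $\nu$ be the $m$th largest mean. We show that a uniformly good rule plays an inferior arm $Q$ at least $(1-o(1))\log t/K(Q,\nu)$ times on average in $t$ stages. One rule attains the resulting regret bound with $K^-$ in place of $K$. The question is therefore how $K$ depends on $v$.

Let $P$ be a first order transition matrix with invariant distribution $\pi$, and let $h$ solve $h(x)-Ph(x)=x-\mu(P)$. Let $\sigma(x)^2$ be the variance of $h$ under $P(x,\cdot)$, and put

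$$\sigma^2=\sum_x\pi(x)\sigma(x)^2,\qquad\bar\sigma=\sum_x\pi(x)\sigma(x).$$

Thus $\sigma^2$ is the asymptotic variance of the rewards. For independent rewards, $\sigma=\bar\sigma$ is their standard deviation.

**Theorem 1.1:** Suppose all entries of $P$ exceed $\delta$, and write $K(\Delta)=K(P,\mu(P)+\Delta)$. As $\Delta\downarrow0$:

1) $K(\Delta)\sim\Delta^2/(2\sigma^2)$ if and only if $kv_k^2\to0$.

2) $\liminf K(\Delta)/\Delta^2>0$ if and only if $\sup_kkv_k^2<\infty$.

3) If $v_k\sim ck^{-\alpha}$ with $c>0$ and $0<\alpha<1/2$, then

$$\log\frac1{K(\Delta)}\sim\frac{c^{1/\alpha}}2\left(\frac{\bar\sigma}{\Delta}\right)^{1/\alpha-2}.$$

By monotonicity the same statements hold for $K^-$.

For example, take an inferior arm whose rewards are in fact independent. If $v_k=(k\log(k+1))^{-1/2}$, it needs about $2\sigma^2\Delta^{-2}\log t$ plays, as it does when $v\equiv0$. If $v_k=ck^{-1/3}$, it needs $\exp\{(1+o(1))c^3\sigma/(2\Delta)\}\log t$ plays. Throughout, $t\to\infty$ before $\Delta\to0$. We do not determine the exact constant when $kv_k^2$ has a positive finite limit.

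Constants of the form (1.2) go back to [4], [5]. Later work on first order arms includes [6], [7]. Longer dependence has been treated through mixing coefficients [8], [9]. For hidden states, Hira *et al.* [10] obtain logarithmic regret from a known bound on the solution of the Poisson equation, and show that rarely switching rules cannot obtain it without prior information. We assume neither a mixing rate nor such a bound.

The closest estimates of (1.2) are inequalities of Pinsker type. That of Sethi *et al.* [11, Prop. 4.3] depends on the Poisson solution of the alternative $Q'$. Gaussian concentration for chains of unbounded memory [12], [13] gives $K(\Delta)\ge\text{const.}\,\Delta^2$ when $\sum v_k<\infty$, but such concentration can fail just beyond summability [13]. Part 2) replaces summability by a necessary and sufficient condition.

The exponent $1/2$ is familiar from a different question, uniqueness of the stationary law of a chain of infinite order [14]–[17]. Lemma 7.1 borrows from [17] the use of Hellinger estimates on growing blocks. The self-reinforcing chain of Section VIII is in the spirit of [14].

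Sections III–V reduce the allocation problem to (1.2), largely by standard methods. Theorem 1.1, the main result, is proved in Sections VI–IX.

## II. SETUP

A configuration consists of $Q_1,\dots,Q_N\in\mathcal C$ and an unknown initial past for each arm. The arms are independent, and an arm moves only when played. At each stage a rule selects $m$ arms, $1\le m<N$, using the rewards seen so far.

Write $\mu_j=\mu(Q_j)$, and let $\mu_{(1)}\ge\dots\ge\mu_{(N)}$ be the ordered means. Arm $j$ is *inferior* if $\mu_j<\mu_{(m)}$. Let $T_t(j)$ be its number of plays in $t$ stages. The regret $R_t$ is $t\sum_{i\le m}\mu_{(i)}$ minus the expected total reward. A rule is *uniformly good* if $R_t=o(t^b)$ for every $b>0$ and every configuration.

The blocks of $r$ consecutive rewards of a chain of order $r$ form an irreducible aperiodic finite chain. For such a chain, the expected number of visits to a state up to an integrable stopping time $\tau$ differs from $E\tau$ times its invariant probability by at most a constant [2, Lemma 2.1]. Hence

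$$R_t=t\sum_{i\le m}\mu_{(i)}-\sum_j\mu_jET_t(j)+O(1).\tag{2.1}$$

We shall use two further standard facts. Empirical block frequencies of such a chain deviate from their limits by a fixed amount with exponentially small probability. The Kullback–Leibler number between two distributions is at least $d^2/4$.

**Lemma 2.1:** If $Q,Q_n\in\mathcal C$ and $I(Q,Q_n)\to0$, then the stationary distribution of a single reward under $Q_n$ converges to that under $Q$. In particular, $K^-(Q,\nu)>0$ for $\nu>\mu(Q)$.

*Proof:* Fix the last $j$ letters of the past. The resulting set has $Q$-probability at least $\delta^j$, and $d(Q(\cdot|\omega),Q_n(\cdot|\omega))$ varies by at most $2v_j$ on it. Thus

$$\sup_\omega d\big(Q(\cdot|\omega),Q_n(\cdot|\omega)\big)\le2v_j+2\delta^{-j/2}I(Q,Q_n)^{1/2}.$$

So the transition probabilities converge uniformly. If $Q$ has order $r$, every limit point of the stationary $r$-block distributions of $Q_n$ is therefore invariant for $Q$. That invariant distribution is unique. ∎

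## III. A LOWER BOUND ON THE REGRET

**Theorem 3.1:** For every uniformly good rule and every inferior arm $j$,

$$\liminf_{t\to\infty}\frac{ET_t(j)}{\log t}\ge\frac1{K(Q_j,\mu_{(m)})}.$$

Hence

$$\liminf_{t\to\infty}\frac{R_t}{\log t}\ge\sum_{j\text{ inferior}}\frac{\mu_{(m)}-\mu_j}{K(Q_j,\mu_{(m)})}.\tag{3.1}$$

*Proof:* Replace $Q_j$ by $Q'\in\mathcal C$ with $\mu(Q')>\mu_{(m)}$. If there is no such chain, there is nothing to prove. In the new configuration, $j$ belongs to every optimal set of arms. By (2.1), the event $\{T_t(j)\le t/2\}$ has probability tending to one in the old configuration, and probability $o(t^{b-1})$ for every $b>0$ in the new one.

The divergence from the old law of the first $t$ stages to the new one is therefore at least $(1-o(1))\log t$. By [2, Lemma 2.1], applied to blocks longer than both orders, it equals $I(Q_j,Q')ET_t(j)+O(1)$. Optimizing over $Q'$ gives the first assertion, and (2.1) gives the second. ∎

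## IV. CONSTRUCTION OF THE INDEX

Let $L_a(Q,\omega)$ be the likelihood of the first $a$ rewards of an arm with chain $Q$ and initial past $\omega$. For each $r\ge1$, average the likelihood over all chains of order $r$, using a fixed initial past and independent uniform priors on the rows. Let $\bar L_a$ be the mixture of these averages with weights $2^{-r}$. The usual bound for uniform priors gives, for each $Q\in\mathcal C$,

$$\log\bar L_a\ge\log L_a(Q,\omega)-O(\log(a+1)),\tag{4.1}$$

uniformly in the observations. For $t\ge3$ define

$$g_{ta}=\sup\{\mu(Q'):Q'\in\mathcal C,\ \bar L_a<t(\log t)^2L_a(Q',\omega')\text{ for some }\omega'\}.$$

This is nondecreasing in $t$.

**Lemma 4.1:** Let the arm have chain $Q\in\mathcal C$.

1) The probability that $g_{ta}<\mu(Q)$ for some $a$ is at most $1/(t\log^2t)$.

2) If $\nu>\mu(Q)$ and $0<\kappa<K^-(Q,\nu)$, there is an integrable $Z$ such that, for all $t\ge3$,

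$$\#\{a:g_{ta}\ge\nu\}\le\kappa^{-1}\log(t\log^2t)+Z.$$

*Proof:* Under the true chain and initial past, $\bar L_a/L_a(Q,\omega)$ is a nonnegative martingale of mean one. The maximal inequality gives 1).

For 2), choose $\nu'<\nu$ and $\eta>0$ with $K(Q,\nu')>\kappa+2\eta$. By (1.1), the bounded functions $\log Q'(y|\omega)$ can be approximated by functions of finitely many letters, uniformly over $Q'\in\mathcal C$. So there is a block length with the following property. Whenever $a$ is large and the empirical frequencies of these blocks are close enough to their limits,

$$\log\frac{L_a(Q,\omega)}{L_a(Q',\omega')}\ge a\,(I(Q,Q')-\eta)\quad\text{for all }Q'\in\mathcal C\text{ and all }\omega'.$$

By (4.1), for all such $a$ that are large enough, $\bar L_a\ge e^{\kappa a}L_a(Q',\omega')$ whenever $\mu(Q')>\nu'$. Then $g_{ta}\ge\nu$ forces $\kappa a\le\log(t\log^2t)$. The number $Z$ of remaining values of $a$ has finite mean. ∎

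## V. A RULE WITH MATCHING REGRET

Begin by sampling every arm. At each later stage $t\ge3$, play the $m-1$ arms with the largest sample means, called the *leaders*. Among the other arms, play the one with the largest $g_{ta}$, where $a$ is its current number of samples. Call it the *challenger*. This division of the $m$ plays is taken from [18].

**Theorem 5.1:** For every configuration this rule satisfies

$$\limsup_{t\to\infty}\frac{R_t}{\log t}\le\sum_{j\text{ inferior}}\frac{\mu_{(m)}-\mu_j}{K^-(Q_j,\mu_{(m)})}<\infty.$$

It attains (3.1) whenever $K(Q_j,\cdot)$ is continuous at $\mu_{(m)}$ for each inferior $j$.

*Proof:* Let $2\epsilon$ be smaller than every difference between distinct means. Call a stage *regular* if every arm has index at least its mean, and every arm about to be played has sample mean within $\epsilon$ of its mean. An arm is played at most once at each sample size. By Lemma 4.1 and the exponential bound for sample means, the expected number of irregular stages is finite.

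Call a stage *lossy* if the set played is not optimal. At a regular stage the challenger $j$ has the smallest mean among the arms played. If the stage is also lossy, some unplayed arm $i$ has $\mu_i>\mu_j$, and the index of $j$ is at least $\mu_i$. By Lemma 4.1, the number of lossy stages up to $t$ is at most

$$\text{const.}\,\log t+Z',\qquad EZ'<\infty.\tag{5.1}$$

Almost surely, therefore, some optimal set is played infinitely often, and the sample means of its arms converge. From some time on, the $i$th largest sample mean is at least $\mu_{(i)}-\epsilon$ for each $i<m$. At regular stages after that time, the leaders have means $\mu_{(1)},\dots,\mu_{(m-1)}$.

Thus only finitely many stages are irregular or have leaders with other means. By (5.1) and dominated convergence, these contribute $o(\log t)$ to (2.1). At every other lossy stage the challenger $j$ is inferior, the loss is $\mu_{(m)}-\mu_j$, and the index of $j$ is at least $\mu_{(m)}$. Lemma 4.1 gives the bound, which is finite by Lemma 2.1. ∎

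## VI. SMALL GAPS: PRELIMINARIES

From now on $P$ is as in Theorem 1.1. Since $h$ is not constant, every $\sigma(x)$ is positive. Positive constants $C,\gamma$ may depend on $X,\delta,P,v$ and on auxiliary parameters held fixed. They never depend on the alternative $Q\in\mathcal C$.

Write $I=I(P,Q)$. Let $P_\omega,Q_\omega$ be the laws of the rewards $Y_1,Y_2,\dots$ following the past $\omega$, and let $\omega_t$ be the past at time $t$. If $\omega$ ends in $x$, put

$$\theta(\omega)=d\big(Q(\cdot|\omega),P(x,\cdot)\big),\qquad f(\omega)=\sum_y\big(Q(y|\omega)-P(x,y)\big)h(y).$$

Then $\theta^2\le8$ and $E_P\theta^2\le4I$. Write $\theta_t=\theta(\omega_t)$. The sum of $\theta_t^2$ over a set of times is called its *energy*.

Let $\theta^{(j)}(\omega)$ be the minimum of $\theta$ over pasts sharing their last $j$ letters with $\omega$. By (1.1), and since $\pi(x)\ge\delta$,

$$\theta^{(j)}\le\theta\le\theta^{(j)}+v_j,\qquad E_{P_\omega}\big(\theta_t^{(j)}\big)^2\le4I/\delta\quad(t\ge j).\tag{6.1}$$

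For distributions $p,q\ge\delta$ at distance $d$, Taylor expansion shows that $\sum(q-p)^2/p$ and twice either Kullback–Leibler number equal $d^2(1+O(d))$. Stationarity and the Cauchy–Schwarz inequality now give

$$\mu(Q)-\mu(P)=E_Qf,\qquad|f(\omega)|\le\sigma(x)\theta(\omega)+C\theta(\omega)^2.\tag{6.2}$$

The gain in (6.2) is an average under $Q$, whereas the cost $I$ is an average under $P$. The next lemma compares the two laws.

**Lemma 6.1:** There is a constant $C_0$ with the following property. Let $0<r\le1$, and let $\tau$ be a bounded stopping time. Let $B$ be an event determined by time $\tau$ on which $\sum_{t<\tau}\theta_t^2(1+C_0\theta_t)\le M$. Then

$$Q_\omega(B)\le\big[e^{(1+r)M/2}P_\omega(B)\big]^{r/(1+r)}.$$

*Proof:* For $p,q\ge\delta$ at distance $d$, Taylor expansion gives

$$\sum q^{1+r}p^{-r}\le1+\tfrac12r(1+r)d^2(1+C_0d).$$

Let $\Lambda_t$ be the likelihood ratio of $Q_\omega$ to $P_\omega$ at time $t$. It follows that

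$$\Lambda_t^{1+r}\exp\Big\{-\tfrac12r(1+r)\sum_{i<t}\theta_i^2(1+C_0\theta_i)\Big\}$$

is a supermartingale under $P_\omega$. Hence $E_{P_\omega}[\Lambda_\tau^{1+r};B]\le e^{r(1+r)M/2}$. Apply Hölder's inequality to $Q_\omega(B)=E_{P_\omega}[\Lambda_\tau;B]$. ∎

## VII. SMALL GAPS: THE THRESHOLD

**Lemma 7.1:** Suppose $V=\sup_kkv_k^2<\infty$, and let $S_j=\sum_{t=0}^{j-1}\theta_t^2$. For all $Q\in\mathcal C$ and $j\ge1$,

$$E_Q\min(S_j,1)^{3/4}\le C(jI)^{3/4}.\tag{7.1}$$

In particular, $E_Q\theta^{3/2}\le CI^{3/4}$.

*Heuristics:* After $n$ steps of bounded energy, the last $n$ rewards could have come from $P$. Older rewards can supply only bounded energy during the next $2n$ steps. Quiet periods therefore tend to double until their length is of order $1/I$.

*Proof:* If $I=0$ then $Q=P$, so assume $I>0$. Put $M=8V+8$. For $n=1,2,4,\dots$ let $D_n=\{n-1,\dots,2n-2\}$, a block of $n$ times.

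Starting from any past, define a *cycle* by running through $D_1,D_2,\dots,D_{n_0}$, where the power of two $n_0$ is chosen below. The cycle *fails*, and ends, just after the first time that the energy accumulated within the current block exceeds $M$. The part of each block lying in the cycle has energy at most $M+8$. Failure in $D_1$ is impossible.

Suppose the cycle fails in $D_{2n}$. Since $\theta^2\le2(\theta^{(n)})^2+2v_n^2$,

$$\sum_{t\in D_{2n}}\big(\theta_t^{(n)}\big)^2\ge(M-4V)/2\ge1.$$

Condition on the past at time $n-1$. If the subsequent rewards follow $P$, then by (6.1) this event has probability at most $8nI/\delta$. On failure in $D_{2n}$, the energy from time $n-1$ to the end of the cycle is at most $2M+8$. Lemma 6.1 with $r=1$ shows that such a failure has probability at most $C\sqrt{nI}$ under $Q$.

Summing over $n$, the cycle fails with probability at most $C\sqrt{n_0I}$. This is at most $1/2$ if $n_0\le\gamma/I$, for a suitable $\gamma$. The bound (7.1) is trivial when $jI>\gamma/2$. Otherwise, let $n_0$ be the largest power of two not exceeding $\gamma/I$, so that $n_0\ge j$.

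Divide the stationary process into successive cycles. Each has length at most $2n_0$ and conditional mean length at least $n_0/2$. The expected number begun before time $T$ is thus at most $2T/n_0+4$.

Now sum $\min(\text{energy},1)^{3/4}$ over windows of $j$ consecutive times. This function of the energy is subadditive, so the parts of each cycle can be counted separately.

The blocks with $n\le j$ together meet at most $3j$ windows, and contribute at most $3j$. A block with $n>j$ meets at most $2n$ windows, and each of its times belongs to at most $j$ windows. By Hölder's inequality it contributes at most $(2n)^{1/4}(j(M+8))^{3/4}$. A whole cycle therefore contributes at most $Cj^{3/4}n_0^{1/4}$.

Average over the first $T$ windows and let $T\to\infty$. This bounds the left side of (7.1) by $C(j/n_0)^{3/4}$, as required. The last assertion is the case $j=1$, since $\theta^2\le8$. ∎

**Lemma 7.2:** If $kv_k^2\to0$, then as $I\to0$, uniformly over $Q\in\mathcal C$,

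$$\mu(Q)-\mu(P)\le(1+o(1))\,\sigma\sqrt{2I}.$$

*Proof:* Take $j=\lceil\epsilon/I\rceil$, with $\epsilon\to0$ so slowly that

$$j\to\infty,\qquad jI\to0,\qquad v_j=o(\sqrt I).$$

By Lemma 7.1, $S_{2j}\to0$ in $Q$-probability.

Fix $\eta>0$. Consider the process that follows $Q_\omega$ as long as the accumulated energy, including the current step, is at most $\eta$, and follows $P$ thereafter. Over $2j$ steps it is within total variation distance $Q_\omega(S_{2j}>\eta)$ of $Q_\omega$. By Pinsker's inequality it is within $C\sqrt\eta$ of $P_\omega$. Under $P_\omega$, the law of the last $j$ of these rewards is within $o(1)$ of the stationary law.

Average over $\omega$ under $Q$, and let $\eta\to0$. We conclude that the stationary $j$-block distributions of $P$ and $Q$ are at total variation distance $o(1)$.

By (1.1) there is a function $f_j$ of the last $j$ letters with $|f-f_j|\le Cv_j=o(\sqrt I)$. Its $L^{3/2}$ norm is $O(\sqrt I)$ under $P$, and also under $Q$ by Lemma 7.1. Hölder's inequality therefore gives

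$$E_Qf=E_Pf+o(\sqrt I).$$

Finally, let $\bar Q(x,\cdot)$ be the $P$-average of $Q(\cdot|\omega)$ over pasts ending in $x$. By convexity $I(P,\bar Q)\le I$, so $\bar Q\to P$. By Cauchy–Schwarz,

$$E_Pf\le\sigma\Big(\sum_{x,y}\pi(x)\frac{(\bar Q(x,y)-P(x,y))^2}{P(x,y)}\Big)^{1/2}\le(1+o(1))\sigma\sqrt{2I}.$$

Now use (6.2). ∎

For the converse statements put $s(x,y)=(h(y)-Ph(x))/\sigma$ and

$$P^u(x,y)=P(x,y)(1+us(x,y)).$$

For small $u$ this first order chain belongs to $\mathcal C$, and

$$\mu(P^u)-\mu(P)\sim\sigma u,\qquad I(P,P^u)\sim u^2/2.\tag{7.2}$$

**Lemma 7.3:** Let $V'=\limsup kv_k^2$. Then $\liminf_{\Delta\downarrow0}2\sigma^2K(\Delta)/\Delta^2$ is less than one if $V'>0$, and is zero if $V'=\infty$.

*Proof:* Put $\rho=\max_x\sigma(x)/\sigma$. Fix $H\ge0$ and $A>0$ with $A\rho<\sqrt{V'}$, and set $G=H+A/2$. Let $k\to\infty$ along a sequence on which $kv_k^2\to V'$.

Let $R_0,R_1$ be the stationary laws of $P^u$ for $u=H/\sqrt k$ and $u=(H+A)/\sqrt k$. Define a chain of order $k$ by

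$$Q(y|w)=\frac{R_0(wy)+R_1(wy)}{R_0(w)+R_1(w)},\qquad w\in X^k.$$

Its row at $w$ is a row of $P^u$, with

$$u=\frac{H+A\,b(w)}{\sqrt k},\qquad b(w)=\frac{R_1(w)}{R_0(w)+R_1(w)}.$$

Two rows with the same last letter are at distance at most $(1+o(1))A\rho/\sqrt k\le v_k$. Hence $Q\in\mathcal C$ for large $k$.

The stationary $k$-block distribution of $Q$ is $(R_0+R_1)/2$. By (7.2) and Minkowski's inequality,

$$\mu(Q)-\mu(P)\sim\frac{\sigma G}{\sqrt k},\qquad\sqrt{2kI}\le(1+o(1))\big(H+A\rho\sqrt{E_Pb^2}\big).$$

Under $P$ the variables $s_i=s(Y_{i-1},Y_i)$ are bounded martingale differences of variance one, and

$$\log\frac{R_1}{R_0}=\frac A{\sqrt k}\sum_{i=2}^ks_i-\frac{AG}k\sum_{i=2}^ks_i^2+o(1).$$

By Chebyshev's inequality and the ergodic theorem, this exceeds $-AG/2$ with probability at most $4/G^2+o(1)$. As $b\le\min(1,R_1/R_0)$, we obtain

$$\liminf_{\Delta\downarrow0}\frac{2\sigma^2K(\Delta)}{\Delta^2}\le\left(\frac{H+A\rho\sqrt{4G^{-2}+e^{-AG}}}{H+A/2}\right)^2.$$

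For fixed $A$ and large $H$, the right side is less than one. If $V'=\infty$, take $H=0$ and let $A\to\infty$. ∎

*Proof of Theorem 1.1, parts 1) and 2):* By (7.2), $K(\Delta)\le(1+o(1))\Delta^2/(2\sigma^2)$ for every $v$. Lemma 7.2 gives the reverse inequality when $kv_k^2\to0$. When $kv_k^2$ is bounded, Lemma 7.1 and (6.2) give $\mu(Q)-\mu(P)\le C\sqrt I$. Lemma 7.3 shows that both conditions are necessary. ∎

## VIII. SLOWLY FADING MEMORY: LOWER BOUND

In this section and the next, $v_k\sim ck^{-\alpha}$ with $0<\alpha<1/2$. Put

$$\varphi(z)=\tfrac12c^{1/\alpha}z^{2-1/\alpha}.$$

This is decreasing in $z$. For small $z$ it is asymptotic to $kz^2/2$, where $k$ is the lag at which $v_k$ falls to $z$.

**Theorem 8.1:** As $\Delta\downarrow0$, $\ \log(1/K(\Delta))\ge(1-o(1))\varphi(\Delta/\bar\sigma)$.

*Heuristics:* The alternative agrees with $P$ until a rare streak occurs. It then acquires an upward drift, which fades as slowly as (1.1) permits. Because $\alpha<1/2$, even a faded drift produces a new streak, shorter than the age of the old one. The drift therefore recovers.

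*Proof:* Put $\xi(x,y)=(h(y)-Ph(x))/\sigma(x)$, and call $\xi_t=\xi(Y_{t-1},Y_t)$ the *score*. The row with *drift* $z$ is $P(x,y)(1+z\xi(x,y))$. Under this row the next score has mean $z$, and $f=z\sigma(x)$.

Fix $0<\eta<1$. For large $k$ set

$$w_j=(1-\eta)cj^{-\alpha},\qquad\lambda=w_k,\qquad J=2\lceil k^{2/(1-2\alpha)}\rceil.$$

Then

$$k\lambda^2/2=(1-\eta)^{1/\alpha}\varphi(\lambda),\qquad Jw_J^2\ge\gamma k^2.\tag{8.1}$$

A run of $\ell$ consecutive scores is a *streak* if $k\le\ell\le J/2$ and its sum is at least $(1-\eta)\lambda\sqrt{k\ell}$. Let the *age* $A(\omega)$ be the least $j$ such that the last $j$ scores contain a streak, with $A=\infty$ if there is none. Writing $A_t=A(\omega_t)$, we have $k\le A_{t+1}\le A_t+1$.

Let $Q$ use drift $w_A$ when $A\le J$, and drift zero otherwise. This chain has order $J+1$.

*Step 1: The chain belongs to $\mathcal C$.* Its entries exceed $\delta$ for large $k$. Two pasts sharing their last $i$ letters either have the same age or both have age at least $i'=\max(i,k)$. In the second case both drifts lie in $[0,w_{i'}]$. The rows are then at distance at most

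$$(1+C\lambda)w_{i'}\le v_{i'}\le v_i.$$

*Step 2: Its cost is small.* Under $P$ the scores are bounded, with conditional mean zero and conditional variance one. For $0\le u\le\lambda$, the conditional mean of $e^{u\xi_t}$ is at most $e^{u^2(1+C\lambda)/2}$. For a run of length $\ell$, take $u=(1-\eta)\lambda\sqrt{k/\ell}$. Summing over at most $J^2$ runs gives

$$I\le C\,P(A\le J)\le CJ^2\exp\{-(1-C\lambda)(1-\eta)^2k\lambda^2/2\}.\tag{8.2}$$

*Step 3: Under $Q$ the drift is rarely zero.* Suppose $k\le\ell\le J/2$, $z>0$, and $\ell z^2\ge k\lambda^2$. The threshold for a streak of length $\ell$ is then at most $(1-\eta)\ell z$. Azuma's inequality gives

$$Q\{\text{drift}\ge z\text{ at times }0,\dots,\ell-1,\ \text{but }\xi_1,\dots,\xi_\ell\text{ is not a streak}\}\le e^{-\gamma\ell z^2}.\tag{8.3}$$

If $A_t\le J<A_{t+1}$, then $A_t=J$. So a streak began at time $t-J+1$ and ended by time $t-J/2$. The drift has been at least $w_J$ since then, yet the last $J/2$ scores up to time $t$ are not a streak. By (8.1) and (8.3),

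$$Q(A_t\le J<A_{t+1})\le e^{-\gamma k^2}.$$

Some word of $k+1$ letters gives a streak, because $k$ scores have expected sum $k\lambda$ under constant drift $\lambda$. From any past, this word occurs next with probability at least $\delta^{k+1}$. Write $q(j)=Q(A>j)$. By stationarity,

$$\delta^{k+1}q(J)\le Q(A_{k+1}\le J<A_0)=Q(A_0\le J<A_{k+1})\le(k+1)e^{-\gamma k^2}.$$

Thus $q(J)\le e^{-k}$ for large $k$.

*Step 4: Under $Q$ the drift is usually near $\lambda$.* Let $(1+\eta)k\le j\le J$ and $\ell=\lceil k(j/k)^{2\alpha}\rceil$. For large $k$ we have $k\le\ell\le J/2$ and $\ell w_j^2\ge k\lambda^2$.

If $A_\ell>\ell$, then either one of $A_0,\dots,A_{\ell-1}$ exceeds $j$, or the event in (8.3) occurs with $z=w_j$. Hence

$$q(\ell)\le Jq(j)+e^{-\gamma k\lambda^2}.$$

Also $\ell/j\le(1+\eta)^{2\alpha-1}+1/k$, which is bounded away from one. Starting at $j=J$, we reach a value below $(1+\eta)k$ in $O(\log k)$ iterations. Since $k\lambda^2$ is of order $k^{1-2\alpha}$,

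$$Q(A>(1+\eta)k)\le e^{C\log^2k}\big(e^{-k}+e^{-\gamma k\lambda^2}\big)\to0.$$

By (8.2) and Lemma 2.1, $E_Q\sigma(Y_0)\to\bar\sigma$. The drift is nonnegative, so (6.2) gives, for large $k$,

$$\mu(Q)-\mu(P)\ge(1-o(1))(1+\eta)^{-\alpha}\bar\sigma\lambda>(1-\eta)^2\bar\sigma\lambda.$$

Given $\Delta$, take the largest $k$ for which the last expression is at least $\Delta$. Then $K(\Delta)\le I$ and $\lambda\sim(1-\eta)^{-2}\Delta/\bar\sigma$. Apply (8.1) and (8.2), and let $\eta\to0$. ∎

## IX. SLOWLY FADING MEMORY: UPPER BOUND

**Theorem 9.1:** As $\Delta\downarrow0$, $\ \log(1/K(\Delta))\le(1+o(1))\varphi(\Delta/\bar\sigma)$.

*Proof:* Fix $0<\epsilon<1$, and suppose $Q\in\mathcal C$ satisfies

$$I\le\exp\{-(1+2\epsilon)\varphi(\lambda)\}.\tag{9.1}$$

We first show that $Q(\theta>\lambda)=o(\lambda)$ as $\lambda\to0$, uniformly over such $Q$.

Choose $0<\eta<1$ with $(1+\eta)^3(1-\eta)^{-1/\alpha}<1+\epsilon$. For $\lambda\le z\le3$, let $j=j(z)$ be the least positive integer with $v_j\le(1-\eta)z$. Consider the event

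$$B=\{\theta_j>z,\ \text{and }\theta_t\le(1+\eta)z\text{ for }0\le t<j\}.$$

On $B$ we have $\theta_j^{(j)}>\eta z$. By (6.1), $P_\omega(B)\le CI/\lambda^2$ for every $\omega$.

Lemma 6.1 applies to $B$ with $\tau=j$, $r=\eta$, and

$$M(z)=j(z)(1+\eta)^2z^2(1+2C_0z).$$

As $z\to0$, $j(z)z^2/2\sim(1-\eta)^{-1/\alpha}\varphi(z)$. So there is a fixed $z_0>0$ such that $(1+\eta)M(z)/2\le(1+\epsilon)\varphi(z)$ for $z\le z_0$. On $[z_0,3]$, $M$ is bounded. Since $\varphi$ is decreasing and unbounded, for small $\lambda$ we have

$$(1+\eta)M(z)/2\le(1+\epsilon)\varphi(\lambda)\qquad(\lambda\le z\le3).$$

Lemma 6.1 and (9.1) now give $Q(B)\le e^{-\gamma\varphi(\lambda)}$, because $\log(1/\lambda)=o(\varphi(\lambda))$. By stationarity,

$$Q(\theta>z)\le j(\lambda)\,Q(\theta>(1+\eta)z)+e^{-\gamma\varphi(\lambda)}.$$

We have $\theta<3$, and $j(\lambda)$ is polynomial in $1/\lambda$. Iterating $O(\log(1/\lambda))$ times yields

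$$Q(\theta>\lambda)\le\exp\{C\log^2(1/\lambda)-\gamma\varphi(\lambda)\}=o(\lambda).$$

By (6.2) and Lemma 2.1, it follows that

$$\mu(Q)-\mu(P)\le\lambda E_Q\sigma(Y_0)+o(\lambda)=(1+o(1))\bar\sigma\lambda.$$

Take $\lambda=(1-\epsilon)\Delta/\bar\sigma$. For small $\Delta$, no chain satisfying (9.1) has mean above $\mu(P)+\Delta$. Therefore

$$\log(1/K(\Delta))\le(1+2\epsilon)\,\varphi\big((1-\epsilon)\Delta/\bar\sigma\big).$$

Let $\epsilon\to0$. ∎

Theorems 8.1 and 9.1 together prove part 3) of Theorem 1.1.

## REFERENCES

[1] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays—Part I: I.I.D. rewards," *IEEE Trans. Automat. Contr.*, vol. 32, 1987.

[2] ——, "Part II: Markovian rewards," *ibid.*

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

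[4] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, vol. 17, 1996.

[5] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[6] V. Moulos, "Finite-time analysis of round-robin Kullback-Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards," arXiv:2001.11201.

[7] A. Roy, S. Shakkottai, and R. Srikant, "Adaptive KL-UCB based bandit algorithms for Markovian and i.i.d. settings," arXiv:2009.06606.

[8] J. Audiffren and L. Ralaivola, "Stationary mixing bandits," arXiv:1406.6020.

[9] O. Zadorozhnyi, G. Blanchard, and A. Carpentier, "Restless dependent bandits with fading memory," arXiv:1906.10454.

[10] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448.

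[11] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587.

[12] K. Marton, "Measure concentration for a class of random processes," *Probab. Theory Related Fields*, vol. 110, 1998.

[13] J.-R. Chazottes, S. Gallo, and D. Y. Takahashi, "Gaussian concentration bounds for stochastic chains of unbounded memory," *Ann. Appl. Probab.*, vol. 33, 2023.

[14] M. Bramson and S. Kalikow, "Nonuniqueness in $g$-functions," *Israel J. Math.*, vol. 84, 1993.

[15] A. Johansson and A. Öberg, "Square summability of variations of $g$-functions and uniqueness of $g$-measures," *Math. Res. Lett.*, vol. 10, 2003.

[16] N. Berger, C. Hoffman, and V. Sidoravicius, "Non-uniqueness for specifications in $\ell^{2+\epsilon}$," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[17] A. Johansson, A. Öberg, and M. Pollicott, "Unique Bernoulli $g$-measures," *J. Eur. Math. Soc.*, vol. 14, 2012.

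[18] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *Proc. ICML*, 2015.
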